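\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{a4wide}

\allowdisplaybreaks[4]

\numberwithin{equation}{section} \theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bR{\mathbb R}
\def\bP{\mathbb P}
\def\y{\mathbf y}
\def\bu{\mathbf u}
\def\cA{\mathcal A}
\def\cE{\mathcal E}
\def\cL{\mathcal L}
\def\one{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{On phase transitions in the spectrum of sample correlation matrices from skewed tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

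\begin{abstract}
We study the sample correlation matrix of $m \sim cn^k$ independent $k$-fold tensor products of $n$-dimensional vectors, where $n \to \infty$ and the growth of $k$ is unrestricted. The entries of the factors are i.i.d., centered and almost surely nonzero, with a finite moment of some order larger than three. We show that nonzero skewness creates four sharp thresholds. The largest eigenvalue leaves the Mar\v{c}enko-Pastur edge when $k$ is of order $n$. The smallest nontrivial eigenvalue leaves at order $n^2/\log n$ if $c<1$, and at order $n^2$ if $c>1$. The Mar\v{c}enko-Pastur law itself holds if and only if $k=o(n^3)$. We find the critical constants and the limits on both sides of each threshold. The constant at order $n^2/\log n$ comes from the large deviations of Student's self-normalized sum. For symmetric entries none of these transitions occurs.
\end{abstract}

\section{Introduction} \label{sec-intro}

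Let $\xi$ be a complex random variable, whose law does not depend on $n$, such that
\begin{align} \label{eq-xi}
    \bE[\xi]=0, \qquad \bE[|\xi|^2]=1, \qquad \bP(\xi=0)=0.
\end{align}
Let $\y=(\xi_1,\ldots,\xi_n)$ have independent entries distributed as $\xi$. From independent copies $\y_\alpha^{(l)}$ of $\y$ we form the vectors $Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)}$, $1\le\alpha\le m$, of dimension $N=n^k$. They are nonzero by the last condition in \eqref{eq-xi}. For positive weights $\tau_1,\tau_2,\ldots$, the \emph{tensor sample correlation matrix} is
\begin{align} \label{eq-model}
    M=M_{n,k,m}=\sum_{\alpha=1}^m\tau_\alpha\psi_\alpha\psi_\alpha^*, \qquad \psi_\alpha=\dfrac{Y_\alpha}{\|Y_\alpha\|}.
\end{align}
All limits are taken as $n\to\infty$. The sequence $k=k(n)\ge1$ is arbitrary, and
\begin{align} \label{eq-ratio}
    m/N\to c\in(0,\infty).
\end{align}
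We write $F^M$ for the empirical spectral distribution (ESD) of $M$ and $\lambda_{\max}$ for its largest eigenvalue. We write $\lambda_{\min}$ for its $\min(m,N)$-th largest eigenvalue, which is the smallest one not forced to vanish by the rank. The Mar\v{c}enko-Pastur law \cite{MP67} is
\begin{align} \label{eq-MP}
    \dfrac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x}\,\one_{[\lambda_-,\lambda_+]}(x)\,dx, \qquad \lambda_\pm=(1\pm\sqrt c)^2,
\end{align}
together with an atom of mass $1-c$ at the origin when $c<1$. We ask how large $k$ can be before the spectrum of $M$ departs from \eqref{eq-MP}, and what happens afterwards.

In statistics, $k=1$ gives the classical sample correlation matrix. For unit weights and a finite fourth moment, its ESD tends to \eqref{eq-MP} and its extreme eigenvalues tend to $\lambda_\pm$ \cite{Jiang2004,XZ2010}. For heavier tails, collisions of large entries may create outliers \cite{LPZZ2026,LLLXZ2026}. In quantum information theory, $M$ is a sum of random product states of $k$ subsystems, so large $k$ is natural. Ambainis, Harrow and Hastings \cite{AHH2012} obtained \eqref{eq-MP} and $\lambda_{\max}\to\lambda_+$ for Gaussian $\xi$ and fixed $k$. They conjectured the corresponding statement for $\lambda_{\min}$.

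Most work on growing $k$ concerns the sample covariance matrix $N^{-1}\sum_\alpha\tau_\alpha Y_\alpha Y_\alpha^*$. Lytova \cite{Lytova2018} proved the Mar\v{c}enko-Pastur law for $k=o(n)$. Collins, Yao and Yuan \cite{CYY2022} found that the limiting moments change when $k$ is of order $n$, unless $|\xi|$ is constant. Yuan treated arbitrary $k$, first for $|\xi|=1$ \cite{Yuan2024}, and then at the level of moments \cite{Yuan2026b} under assumptions which include $\bE[\xi|\xi|^2]=0$. Factors with a general covariance were considered for fixed $k$ in \cite{BZ2026}. For the correlation matrix \eqref{eq-model}, the closest result is due to Yuan \cite{Yuan2026a}. He proved convergence of the ESD in probability when $k=o(n)$ and $\xi$ has moments of all orders, by comparison with the covariance matrix.

The transition of the covariance matrix at order $n$ is caused by the lengths $\|Y_\alpha\|$. Since \eqref{eq-model} divides these out, one might expect it to have no transition at all. We show that this is false when the \emph{skewness} $\kappa=\bE[\xi|\xi|^2]$ is nonzero. Two quantities govern the answer. The first is the bias of the squared self-normalized sum,
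\begin{align} \label{eq-delta}
    \delta_n=\bE[Z]-1, \qquad Z=\dfrac{|\xi_1+\cdots+\xi_n|^2}{|\xi_1|^2+\cdots+|\xi_n|^2}.
\end{align}
It satisfies $0\le\delta_n\to0$, and $n\delta_n\to2|\kappa|^2$ if the third moment is finite (Lemma \ref{Lem-delta}). The second is
\begin{align} \label{eq-gamma}
    \gamma=\sup\left\{\theta>0:\ \bE\left[e^{\theta(1-|1-\zeta\xi|^2)}\right]\le1\text{ for all }\zeta\in\bC\right\}\in(0,\infty).
\end{align}
This is the exponent at which $\bE[e^{\theta Z}]$ ceases to be bounded in $n$ (Lemma \ref{Lem-gamma}). We also set
\begin{align*}
    \phi(t)=ct+\dfrac{t}{t-1}, \qquad \phi(\infty)=\infty,
\end{align*}
which is the outlier map of spiked population models \cite{BBP2005,BS2006}.

Our main result describes the extreme eigenvalues.

\begin{theorem} \label{Thm-edge}
Let \eqref{eq-xi} and \eqref{eq-ratio} hold, and let $\tau_\alpha\equiv1$. Assume either that $\bE[|\xi|^p]<\infty$ for some $p>3$, or that $\bE[|\xi|^3]<\infty$ and $k\ge\log n$. The following limits hold in probability, where $d\in[0,\infty]$.
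\begin{enumerate}[(i)]
\item If $k\delta_n\to d$, then
\begin{align*}
    \lambda_{\max}\to\begin{cases}\lambda_+, & e^d\le1+c^{-1/2},\\ \phi(e^d), & \text{otherwise}.\end{cases}
\end{align*}
\item If $c>1$ and $k\delta_n/n\to d$, then
\begin{align*}
    \lambda_{\min}\to\begin{cases}\lambda_-, & e^{-d}\ge1-c^{-1/2},\\ \phi(e^{-d}), & \text{otherwise}.\end{cases}
\end{align*}
\item If $c<1$ and $k\delta_n\log n/(\gamma n)\to d$, then
\begin{align*}
    \lambda_{\min}\to\begin{cases}\lambda_-, & e^d\le\frac{2-\sqrt c}{1-\sqrt c},\\ \phi(w_d), & \text{otherwise},\end{cases}
    \qquad\text{where}\quad w_d=\dfrac12-\sqrt{\dfrac14+\dfrac1{c(e^d-1)}}.
\end{align*}
\end{enumerate}
In each case, if $d<\infty$, the outliers fill the interval between the edge $\lambda_\pm$ and the stated limit: the distance from any point of this interval to the spectrum of $M$ tends to zero in probability.
\end{theorem}

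The second result describes the ESD and needs only a finite variance.

\begin{theorem} \label{Thm-bulk}
Let \eqref{eq-xi} and \eqref{eq-ratio} hold. Assume that the empirical distribution of $\tau_1,\ldots,\tau_m$ converges weakly to a probability measure $\nu$ with $\nu(\{0\})<1$, and that $k\delta_n^2/n\to d\in[0,\infty]$. Then, almost surely, $F^M$ converges weakly to a probability distribution $F_{c,d}$. For $d=\infty$ it is the point mass at $0$. For $d<\infty$ and $s>0$,
\begin{align} \label{eq-LSD}
    \int\dfrac{dF_{c,d}(x)}{x+s}=\bE\left[\dfrac1{s+\Omega(g)\mathsf t}\right], \qquad
    g=\bE\left[\dfrac{\mathsf t}{s+\Omega(g)\mathsf t}\right], \qquad
    \Omega(g)=c\int\dfrac{\tau\,\nu(d\tau)}{1+\tau g}.
\end{align}
Here $\log\mathsf t$ is normal with mean $-d/2$ and variance $d$, and $g$ is the unique positive solution of the middle equation. Moreover, $F_{c,d}\ne F_{c,0}$ for $d>0$. When $\tau_\alpha\equiv1$, $F_{c,0}$ is the Mar\v{c}enko-Pastur law.
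\end{theorem}

Inserting the asymptotics of $\delta_n$ gives the four thresholds.

\begin{corollary} \label{Coro}
Let the assumptions of Theorem \ref{Thm-edge} hold. If $\kappa\ne0$, then, with convergence understood in probability,
\begin{align*}
    \lambda_{\max}\to\lambda_+ \quad&\Longleftrightarrow\quad \limsup\dfrac kn\le\dfrac{1}{2|\kappa|^2}\log\left(1+\dfrac1{\sqrt c}\right),\\
    \text{for }c<1,\quad\lambda_{\min}\to\lambda_- \quad&\Longleftrightarrow\quad \limsup\dfrac{k\log n}{n^2}\le\dfrac{\gamma}{2|\kappa|^2}\log\dfrac{2-\sqrt c}{1-\sqrt c},\\
    \text{for }c>1,\quad\lambda_{\min}\to\lambda_- \quad&\Longleftrightarrow\quad \limsup\dfrac k{n^2}\le\dfrac{1}{2|\kappa|^2}\log\dfrac{\sqrt c}{\sqrt c-1},\\
    F^M\to F_{c,0} \quad&\Longleftrightarrow\quad k=o(n^3).
\end{align*}
If instead $\bE[\,\xi\mid|\xi|\,]=0$, for example if $\xi$ is symmetric, then all the convergences on the left hold with no upper bound on $k$.
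\end{corollary}

For complex Gaussian $\xi$, the last assertion covers products of uniform unit vectors for every sequence $k(n)$. In particular it contains the statement conjectured in \cite{AHH2012}. We do not treat fixed $n$, nor the fluctuations of the eigenvalues.

Let us explain the mechanism. Normalization gives $\y/\|\y\|$ a relative excess variance $\delta_n$ in the direction $(1,\ldots,1)$, and the tensor power amplifies it. The largest eigenvalue, the smallest eigenvalue and the ESD of $T=N\bE[\psi_1\psi_1^*]$ move when $k\delta_n$, $k\delta_n/n$ and $k\delta_n^2/n$, respectively, are of order one. The transition in (iii) cannot be read from $T$. It is caused by rare samples which lie almost entirely in a part of the space where $T$ is large.

The main difficulty is to exclude other outliers. The local laws of \cite{FMPW2026,MM2026} require $\psi_1^*A\psi_1$ to fluctuate by at most $N^{-1/2+o(1)}$ for bounded $A$. Here the fluctuation can be of order $n^{-1/2}$, as one sees by letting $A$ act on a single factor. We use instead a separation result, Proposition \ref{Prop-inertia}, in which a bound on pairwise inner products replaces this concentration. Its proof adds the samples one at a time, as in the barrier method \cite{BSS2012,SV2013,CT2018}, and compensates each step so that the resolvent is a martingale. The second idea is related to the random characteristics of \cite{SW2019}, and to the resampling method of Henheik and Knowles as used in \cite{MYZ2026}.

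Section \ref{sec-preliminary} collects some inequalities and facts on self-normalized sums. Section \ref{sec-proofs} proves the two theorems and the corollary.

\section{Preliminaries} \label{sec-preliminary}

The letter $C$ denotes a positive constant independent of $n$ and $k$, and $n$ is always large. We write \emph{whp} for ``with probability tending to one''. For Hermitian matrices, $\preceq$ is the positive semidefinite order and $n_+(A)$ is the number of positive eigenvalues of $A$.

\begin{lemma}[\cite{Freedman1975}] \label{Lem-Freedman}
Let $S$ be a sum of real martingale differences which are bounded by $b$, and whose conditional variances sum to at most $V$. Then $\bP(|S|\ge x)\le2\exp\left(-x^2/(2V+2bx)\right)$ for $x>0$.
\end{lemma}

\begin{lemma} \label{Lem-bilinear}
Let $x,x'$ be i.i.d. bounded random vectors and let $A$ be a deterministic matrix. Then $\bE[|x^*Ax'|^6]\le\|A\|^6\,\bE[|x^*x'|^6]$.
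\end{lemma}

\begin{proof}
With $\Theta=\bE[(xx^*)^{\otimes3}]$, the left side equals $\Tr(A^{\otimes3}\Theta(A^*)^{\otimes3}\Theta)$. This is at most $\|A\|^6\Tr\Theta^2$, which is the right side.
\end{proof}

Since $\phi(w)=1+c+c(w-1)+(w-1)^{-1}$, the function $\phi$ maps the punctured disc $\mathbb D=\{0<|w-1|<c^{-1/2}\}$ conformally onto $\bC\setminus[\lambda_-,\lambda_+]$. We denote the inverse by $w(z)$. On the real line, $\phi$ decreases on both components of $\mathbb D\cap\bR$ and increases on both half-lines $|w-1|\ge c^{-1/2}$. Also $\phi(0)=0$ and $\phi(1\pm c^{-1/2})=\lambda_\pm$. The involution $\widehat w=1+\frac1{c(w-1)}$ satisfies $\phi(\widehat w)=\phi(w)$, and for every $t$,
\begin{align} \label{eq-phi}
    ctw-\phi(w)=cw(t-\widehat w), \qquad 1+ctw-\phi(w)=\dfrac{1-cw(w-1)(t-1)}{1-w}.
\end{align}

\begin{lemma} \label{Lem-pole}
Let $A_n\succeq0$ be random matrices and let $v_n$ be deterministic unit vectors. Suppose that $v_n^*(A_n+s)^{-1}v_n\to\Phi(-s)$ in probability for all large $s$, where $\Phi$ is meromorphic on $\bC\setminus[\lambda_-,\lambda_+]$ with a real pole $\lambda$. Then the distance from $\lambda$ to the spectrum of $A_n$ tends to zero in probability.
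\end{lemma}

\begin{proof}
The spectral measure of $A_n$ at $v_n$ converges vaguely, in probability, to a deterministic measure. By the identity theorem, its Stieltjes transform equals $\Phi$ off the real axis. This transform is analytic off the support, so the support contains $\lambda$.
\end{proof}

We now turn to the variable $Z\in[0,n]$ of \eqref{eq-delta}, assuming \eqref{eq-xi}. Set $\cL(t)=\bE[e^{-t|\xi|^2}]$. Since $\cL(t)=1-t+o(t)$ as $t\to0$, Chernoff's bound gives
\begin{align} \label{eq-small-norm}
    \bP(\|\y\|^2<n/2)\le e^{-n/C}.
\end{align}
For real entries, the second moment of self-normalized sums is studied in \cite{GGM1997,Jonsson2010}. We include the short argument that we need.

\begin{lemma} \label{Lem-delta}
We have $0\le\delta_n\to0$. If $\bE[|\xi|^3]<\infty$, then $n\delta_n\to2|\kappa|^2$. If $\bE[\,\xi\mid|\xi|\,]=0$, then $\delta_n=0$.
\end{lemma}

\begin{proof}
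Let $\chi(t)=\bE[\xi e^{-t|\xi|^2}]$. Writing $\|\y\|^{-2}=\int_0^\infty e^{-t\|\y\|^2}dt$, we get
\begin{align*}
    \delta_n=n(n-1)\bE\left[\dfrac{\xi_1\overline{\xi_2}}{\|\y\|^2}\right]=n(n-1)\int_0^\infty|\chi(t)|^2\cL(t)^{n-2}dt.
\end{align*}
This gives $\delta_n\ge0$ and the last assertion. The case $n=2$ shows that $|\chi|^2$ is integrable. Hence the range $t>t_0$ contributes an exponentially small amount for any fixed $t_0>0$. As $t\to0$, we have $|\chi(t)|\le\bE[|\xi|\min(1,t|\xi|^2)]=o(\sqrt t)$. If the third moment is finite, then $\chi(t)=-\kappa t+o(t)$. Both limits follow from the substitution $t=r/n$ and dominated convergence.
\end{proof}

The next lemma is closely related to Shao's self-normalized large deviations \cite{Shao1997}. Its upper bound uses the method of mixtures \cite{PKL2004}.

\begin{lemma} \label{Lem-gamma}
We have $0<\gamma<\infty$. If $0<\theta<\gamma$, then $\sup_n\bE[e^{\theta Z}]<\infty$. If $\theta>\gamma$, then $\bE[e^{\theta Z}]\ge\rho^n$ for some $\rho>1$.
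\end{lemma}

\begin{proof}
Let $h_\zeta(\xi)=1-|1-\zeta\xi|^2=2\re(\zeta\xi)-|\zeta\xi|^2$. Then $Z=\max_\zeta\sum_ih_\zeta(\xi_i)$, which gives the last assertion.

For $\theta\le1$ and $\eta\in\bC$, Taylor's formula gives
\begin{align*}
    \exp\left(2\sqrt\theta\re\eta-|\eta|^2\right)\le e^{-|\eta|^2}+2\sqrt\theta\re\eta+C\sqrt\theta|\eta|^2.
\end{align*}
Take $\eta=\sqrt\theta\zeta\xi$ and $r=\theta|\zeta|^2$. If $r\le1$, the convexity of $\cL$ yields $\bE[e^{\theta h_\zeta}]\le1-(1-\cL(1))r+C\sqrt\theta r$. If $r>1$, the bound $h_\zeta\le2-|\zeta\xi|^2/2$ yields $\bE[e^{\theta h_\zeta}]\le e^{2\theta}\cL(1/2)$. Both bounds are at most $1$ for small $\theta$, so $\gamma>0$.

Let $\theta<\theta'<\gamma$, $S=\sum_i\xi_i$ and $V=\|\y\|^2$. By Jensen's inequality, $\theta'$ belongs to the set in \eqref{eq-gamma}. Thus $\bE[\exp(\theta'(2\re(\zeta S)-|\zeta|^2V))]\le1$ for all $\zeta$. Integrating against the density $(\theta'r/\pi)e^{-\theta'r|\zeta|^2}$ on $\bC$ gives
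\begin{align*}
    \bE\left[\dfrac r{V+r}\exp\left(\dfrac{\theta'|S|^2}{V+r}\right)\right]\le1, \qquad r>0.
\end{align*}
Let $I_i=\{2^i\le V<2^{i+1}\}$ and take $r=\varepsilon2^i$, where $\theta'/(1+\varepsilon)>\theta$. We obtain $\bE[e^{\theta'Z/(1+\varepsilon)}\one_{I_i}]\le C$. By H\"older's inequality, $\bE[e^{\theta Z}\one_{I_i}]\le C\bP(I_i)^a$ for some $a>0$. Choose an integer $i_0$ with $e^\theta\bP(|\xi|^2<2^{i_0})\le1$. Since $Z\le n$, the event $\{V<2^{i_0}\}$ contributes at most $1$ to $\bE[e^{\theta Z}]$. The sum $\sum_{i\ge i_0}\bP(I_i)^a$ is bounded, by \eqref{eq-small-norm} for the $O(\log n)$ terms with $2^i<n/4$, and by $\bP(I_i)\le n2^{-i}$ for the others. This proves the uniform bound.

Finally, $Z$ converges in law to the squared modulus of a nonzero Gaussian variable. The uniform bound and Fatou's lemma therefore force $\gamma<\infty$.
\end{proof}

In particular, every moment of $Z$ is bounded in $n$.

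\section{Proofs} \label{sec-proofs}

We first study a single sample, then the resolvent on the negative axis, and then the absence of outliers. Let $\bu=\y/\|\y\|$. A sample has the law of $\psi=\bu^{(1)}\otimes\cdots\otimes\bu^{(k)}$, where the factors are independent copies of $\bu$.

\begin{lemma} \label{Lem-moment}
Under \eqref{eq-xi}, $N\sup_{\|v\|=1}\bE[|v^*\psi|^4]\to0$. Under the assumptions of Theorem \ref{Thm-edge}, $N^2e^{A\sqrt{\log N}}\,\bE[|\psi_1^*\psi_2|^6]\to0$ for every $A>0$.
\end{lemma}

\begin{proof}
Let $v\in\bC^n$ be a unit vector and let $\pi$ be a partition of $\{1,\ldots,2q\}$ with $|\pi|$ blocks. Denote by $\Sigma_\pi(v)$ the sum of $v_{i_1}\cdots v_{i_q}\overline{v_{i_{q+1}}\cdots v_{i_{2q}}}$ over the indices whose pattern of equalities is $\pi$. By exchangeability,
\begin{align} \label{eq-partition}
    \bE[|v^*\bu|^{2q}]=\sum_\pi\dfrac{\overline{\Sigma_\pi(v)}\,\bE[\Sigma_\pi(\bu)]}{n(n-1)\cdots(n-|\pi|+1)}.
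\end{align}
By inclusion-exclusion, $\Sigma_\pi(v)$ is a linear combination of products of power sums, indexed by the partitions coarser than $\pi$. A block of size $r\ge2$ contributes a factor of modulus at most $\|v\|_\infty^{r-2}$. Hence $|\Sigma_\pi(v)|\le C(1+|\sum_iv_i|)^{s(\pi)}$, where $s(\pi)$ is the number of singletons. There is an additional factor $\|v\|_\infty$ if $\pi$ has a block of size at least three. In particular $\bE[|\Sigma_\pi(\bu)|]\le C$, since the moments of $Z$ are bounded.

Take $q=2$. The one-block partition contributes at most $\bE[\|\bu\|_\infty^2]/n$. This is $o(1/n)$, because $\max_i|\xi_i|^2/n\to0$ in probability. Any other partition contributes $O(n^{s(\pi)/2-|\pi|})=O(n^{-3/2})$. Thus $a_n=\sup_{\|v\|=1}\bE[|v^*\bu|^4]=o(1/n)$. For $v=\sum_ie_i\otimes v_i\in\bC^N$ and $\psi=\bu\otimes\psi'$, Minkowski's inequality gives
\begin{align*}
    \bE[|v^*\psi|^4]\le a_n\bE\Big[\Big(\sum_i|v_i^*\psi'|^2\Big)^2\Big]\le a_n\Big(\sum_i\bE[|v_i^*\psi'|^4]^{1/2}\Big)^2.
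\end{align*}
By induction this is at most $a_n^k\|v\|^4$, which proves the first assertion.

Take $q=3$, and let $v$ in \eqref{eq-partition} be an independent copy $\bu'$ of $\bu$. With $\beta=\bE[\sum_i|\bu_i|^6]$, the partitions with one, two, and more blocks give
\begin{align*}
    \varepsilon_n:=n^2\bE[|\bu^*\bu'|^6]\le n\beta^2+C\beta^{1/3}+C/n.
\end{align*}
If $\bE[|\xi|^p]<\infty$ with $3\le p<6$, then \eqref{eq-small-norm} and dominated convergence give
\begin{align*}
    \beta\le n\bE[\min(1,8|\xi|^6/n^3)]+e^{-n/C}=o(n^{1-p/2}).
\end{align*}
So $\varepsilon_n\to0$, at a polynomial rate if $p>3$. The quantity in the lemma equals $\varepsilon_n^ke^{A\sqrt{k\log n}}$, which tends to zero under either assumption.
\end{proof}

Next we use the symmetries of the model. Let $P$ be the orthogonal projection of $\bC^n$ onto the constant vectors, and let $P_l$ be $P$ acting on the $l$-th factor. Set $J=P_1+\cdots+P_k$. Let $\Pi_j$ be the projection onto the eigenspace $\{J=j\}$. The numbers $b_j=\Tr\Pi_j/N$ form the binomial distribution with parameters $k$ and $1/n$. By exchangeability, $n\bE[\bu\bu^*]=(1+\delta_n)P+(1-\frac{\delta_n}{n-1})(I-P)$. Therefore
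\begin{align*}
    T=N\bE[\psi\psi^*]=\sum_{j=0}^kt_j\Pi_j, \qquad t_j=(1+\delta_n)^j\left(1-\dfrac{\delta_n}{n-1}\right)^{k-j}.
\end{align*}
Equivalently,
\begin{align} \label{eq-logT}
    \log T=hJ+\log t_0, \qquad h=\delta_n(1+o(1)), \qquad \log t_0=-\dfrac{k\delta_n}n(1+o(1)).
\end{align}

The variables $Z_l=n\psi^*P_l\psi$ are independent copies of $Z$. Given $\psi$, the weights $(\psi^*\Pi_j\psi)_j$ form the law of a sum of independent Bernoulli variables with parameters $Z_l/n$. We call a random variable \emph{invariant} if it is a symmetric function of $Z_1,\ldots,Z_k$. Define the tilted law $\bP^{(j)}$ of $\psi$ by
\begin{align*}
    \bE^{(j)}[U]=\dfrac{\bE[U\,\psi^*\Pi_j\psi]}{b_jt_j}, \qquad\text{so that}\qquad \bE=\sum_jb_jt_j\bE^{(j)}.
\end{align*}
For invariant $U$, we may compute $\bE^{(j)}[U]$ as if the $Z_l$ were independent, with $j$ of their laws reweighted by $Z/\bE[Z]$ and the others by $(n-Z)/(n-\bE[Z])$. Both reweighted laws have bounded second moments. The first has mean $1+\beta_n$, where $\beta_n=\bE[Z^2]/\bE[Z]-1\in[0,C]$. The second has mean $1+o(1)$.

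\begin{lemma} \label{Lem-symmetry}
The matrix $\bE[(M+s)^{-1}]$, $s>0$, is a function of $J$. For bounded invariant $U$,
\begin{align} \label{eq-invariant}
    N\bE[U\psi\psi^*]=\sum_jt_j\bE^{(j)}[U]\,\Pi_j.
\end{align}
For a real function $f$ with $|f|\le1$, the variance of $\psi^*f(J)\psi$ is at most $C/n$, under $\bP$ and under every $\bP^{(j)}$.
\end{lemma}

\begin{proof}
Both expected matrices commute with permutations of the coordinates within each factor, and with permutations of the factors. Under the first group, $\bC^N$ splits into $2^k$ inequivalent irreducible subspaces, namely the joint eigenspaces of the $P_l$. The second group permutes transitively those with the same value of $J$. So both matrices are functions of $J$, and \eqref{eq-invariant} follows by taking the trace against $\Pi_j$.

The last assertion is the tensorization of maximal correlation \cite{Witsenhausen1975}. Write $\psi^*f(J)\psi$ as the conditional mean of $f(\sum_l\eta_l)$, where the $\eta_l$ are the Bernoulli variables above. Let $p_l$ be the unconditional mean of $\eta_l$. Expand $f(\sum_l\eta_l)$ in the orthonormal products of the variables $(\eta_l-p_l)/\sqrt{p_l(1-p_l)}$. Conditioning replaces $\eta_l$ by $Z_l/n$. The products remain orthogonal, and each factor now has second moment $\Var(Z_l/n)/(p_l(1-p_l))\le C/n$.
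\end{proof}

Set $W=Z_1+\cdots+Z_k$. By \eqref{eq-logT}, the spectral measure of $\log T$ at $\psi$ has
\begin{align} \label{eq-mean-var}
    \text{mean }\ hW/n+\log t_0 \qquad\text{and variance at most }\ h^2W/n.
\end{align}
This leads us to define the \emph{level} of a sample by $\ell=\ell(\psi)=\delta_n(W-k)/n$. Note that $\ell\ge-k\delta_n/n$.

\begin{lemma} \label{Lem-level}
Let \eqref{eq-xi} and \eqref{eq-ratio} hold.
\begin{enumerate}[(a)]
\item If $k\delta_n/n$ is bounded, then $\psi^*(\log T-\ell)^2\psi\to0$ uniformly on $\{\ell\le K\}$, for every constant $K$. Moreover, $\max_j\bE^{(j)}[(\ell-\beta_nj\delta_n/n)^2]\to0$.
\item If $a>1/\gamma$, then whp $\max_\alpha W(\psi_\alpha)\le ak\log n$.
\item If $0<a<1/\gamma$ and $k\log n/n\to\infty$, there are sets $\cE_n$ such that $m\bP(\psi\in\cE_n)\to\infty$ and $W=(a+o(1))k\log n$ uniformly on $\cE_n$.
\end{enumerate}
\end{lemma}

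\begin{proof}
(a) On $\{\ell\le K\}$, the quantity $\delta_nW/n$ is bounded. So the mean in \eqref{eq-mean-var} is $\ell+o(1)$ and the variance is $O(\delta_n)$. Under $\bP^{(j)}$, $W$ has mean $k+\beta_nj+o(k)$ and variance $O(k)$, which gives the second claim.

(b) Choose $\theta<\gamma$ with $\theta a>1$. By Lemma \ref{Lem-gamma}, $m\bP(W>ak\log n)\le C(Cn^{1-\theta a})^k\to0$.

(c) Choose $\theta>\gamma$ with $\theta a<1$. By Lemma \ref{Lem-gamma} and the pigeonhole principle, some integer $z_n\in[0,n]$ satisfies $e^{\theta z_n}\bP(z_n\le Z<z_n+1)\ge\rho^{n/2}$. In particular $z_n\ge n/C$. Let $r=\lfloor ak\log n/z_n\rfloor$, so that $r\to\infty$ and $r\le k$. Define $\cE_n$ by requiring $Z_l\in[z_n,z_n+1)$ for $l\le r$, and $\sum_{l>r}Z_l\le3k$. Then $W$ has the stated size on $\cE_n$. By Markov's inequality, $\bP(\psi\in\cE_n)\ge e^{-\theta z_nr}/2\ge N^{-\theta a}/2$.
\end{proof}

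We can now identify the resolvent. Fix $s>0$ and let $R=(M+s)^{-1}$. Let $R_\alpha$ be the same matrix with the $\alpha$-th sample removed. By Lemma \ref{Lem-symmetry}, $\bE[R]=f(J)$ for a function $f=f_n$ with values in $[0,1/s]$. Put $g_j=\bE^{(j)}[\psi^*f(J)\psi]$.

\begin{proposition} \label{Prop-resolvent}
Let \eqref{eq-xi} and \eqref{eq-ratio} hold. Let the weights be bounded and converge to $\nu$ as in Theorem \ref{Thm-bulk}. Then, uniformly in $\alpha$, in $j$ and in deterministic unit vectors $v$,
\begin{gather}
    \bE[|v^*(R-f(J))v|^2]+\bE[|v^*(R_\alpha-f(J))v|^2]\to0, \label{eq-isotropic}\\
    f(j)=\dfrac1{s+t_j\Omega(g_j)}+o(1). \label{eq-f}
\end{gather}
If in addition $\tau_\alpha\equiv1$, $k\delta_n/n$ is bounded and $s>\sqrt c$, then
\begin{align} \label{eq-equivalent}
    \left\|f(J)-(s+cw(-s)T)^{-1}\right\|\to0.
\end{align}
\end{proposition}

\begin{proof}
\noindent{\bf Step 1.} We prove \eqref{eq-isotropic}. Let $q_\alpha=\psi_\alpha^*R_\alpha\psi_\alpha$ and $\omega_\alpha=\tau_\alpha/(1+\tau_\alpha q_\alpha)$. Then $v^*(R_\alpha-R)v=\omega_\alpha|v^*R_\alpha\psi_\alpha|^2$. By Lemma \ref{Lem-moment}, its second moment is $o(1/N)$. The Efron-Stein inequality now gives \eqref{eq-isotropic}.

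Since $R_\alpha$ is independent of $\psi_\alpha$, we may take $v=\psi_\alpha$ in the second term of \eqref{eq-isotropic}, even after tilting the law of $\psi_\alpha$. With Lemma \ref{Lem-symmetry}, this gives, uniformly in $j$ and $\alpha$,
\begin{align} \label{eq-q}
    \bE\left[\|\Pi_j\psi_\alpha\|^2|q_\alpha-g_j|^2\right]=o(1)\,b_jt_j.
\end{align}

\medskip
\noindent{\bf Step 2.} We prove \eqref{eq-f}. From $I-sR=RM$ and $\tau_\alpha R\psi_\alpha=\omega_\alpha R_\alpha\psi_\alpha$, we have
\begin{align*}
    1-sf(j)=\dfrac1{Nb_j}\sum_\alpha\bE\left[\omega_\alpha\psi_\alpha^*\Pi_jR_\alpha\psi_\alpha\right].
\end{align*}
We replace $\omega_\alpha$ by $\omega_\alpha'=\tau_\alpha/(1+\tau_\alpha g_j)$. Note that $(\omega_\alpha-\omega_\alpha')R_\alpha\psi_\alpha=\omega_\alpha'(g_j-q_\alpha)\tau_\alpha R\psi_\alpha$. By the Cauchy-Schwarz inequality, \eqref{eq-q} and $RMR\preceq I/s$, the error is at most
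\begin{align*}
    \dfrac C{Nb_j}\left(\bE[\Tr(\Pi_jRMR)]\right)^{1/2}\left(o(1)\,mb_jt_j\right)^{1/2}=o(1)\sqrt{t_j}.
\end{align*}
By \eqref{eq-isotropic}, $\bE[\psi_\alpha^*\Pi_jR_\alpha\psi_\alpha]=b_jt_j(f(j)+o(1))$. Also $N^{-1}\sum_\alpha\omega_\alpha'=\Omega(g_j)+o(1)$. Hence
\begin{align*}
    f(j)\left(s+t_j\Omega(g_j)\right)=1+o(1)(1+t_j).
\end{align*}
Since $\Omega(g_j)\ge\Omega(1/s)>0$, we obtain \eqref{eq-f}.

\medskip
\noindent{\bf Step 3.} We prove \eqref{eq-equivalent}. Now $\Omega(g)=c/(1+g)$. Let $g>0$ solve $g=1/(s+\Omega(g))$. Then $w=1/(1+g)$ satisfies $\phi(w)=-s$ and $0<|w-1|\le1/s$, so $w=w(-s)$. Fix $K\ge2$ and set $\Delta=\max\{|g_j-g|:t_j\le K\}$.

If $t_j\le K$, then $j\delta_n\le C$ by \eqref{eq-logT}. By Lemma \ref{Lem-level}(a), $\ell\to0$ under $\bP^{(j)}$. The same lemma then shows that the probability vector $(\bE^{(j)}[\psi^*\Pi_i\psi])_i$ gives mass $1-o(1)$ to $\{i:|t_i-1|\le\varepsilon\}$, for every $\varepsilon\in(0,1)$. For such $i$, \eqref{eq-f} gives $|f(i)-g|\le cs^{-2}(\Delta+\varepsilon)+o(1)$. As $g_j$ is the mean of $f$ under this vector, we get $\Delta\le cs^{-2}(\Delta+\varepsilon)+o(1)$. Therefore $\Delta\to0$, which proves \eqref{eq-equivalent} on the eigenspaces with $t_j\le K$. On the others, both matrices have norm at most $C/K+o(1)$, with $C$ independent of $K$. We conclude by letting $K\to\infty$.
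\end{proof}

The next proposition is the key to Theorem \ref{Thm-edge}. It counts eigenvalues exactly, in the spirit of \cite{BS1999}, and it does not use the tensor structure.

\begin{proposition} \label{Prop-inertia}
Let $x,x_1,\ldots,x_m$ be i.i.d. random vectors in $\bC^N$, where $N\to\infty$. Let $G_0$ be a deterministic invertible Hermitian matrix, and put $\omega(v)=(1+v^*G_0v)^{-1}$. Assume that
\begin{enumerate}[(a)]
\item $m/N$, $\|G_0\|$, $N\|\bE[xx^*]\|$, $\|x\|$ and $|\omega(x)|$ are at most a constant $C_0$;
\item $\limsup m\left\|\bE\left[\omega(x)^2\|G_0x\|^2xx^*\right]\right\|<1$;
\item $N^2e^{A\sqrt{\log N}}\,\bE[|x_1^*x_2|^6]\to0$ for every $A>0$.
\end{enumerate}
Then there is a random Hermitian matrix $\Xi$, with $\|\Xi\|\to0$ in probability, such that whp
\begin{align*}
    n_+\Big(G_0^{-1}-m\bE[\omega(x)xx^*]+\sum_{\alpha=1}^mx_\alpha x_\alpha^*+\Xi\Big)=n_+(G_0)+\#\{\alpha:\omega(x_\alpha)<0\}.
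\end{align*}
\end{proposition}

\begin{proof}
Let $p=\lceil\sqrt{\log N}\rceil$ and $L=e^{Ap}$, where $A\ge1$ will be fixed in Step 2. Thus $L=N^{o(1)}$ and $L/\log N\to\infty$. The constants $C$ do not depend on $A$, provided that $N$ is large in terms of $A$. Fix $\sigma<1$ larger than the upper limit in (b), and put $\rho_i=(1-\sigma i/m)^{-1}$. Then $1\le\rho_i\le C$ and $\rho_{i+1}\ge\rho_i(1+\sigma\rho_i/m)$. We write $\bE_i$ for integration in $x_{i+1}$ alone.

\medskip
\noindent{\bf Step 1.} We construct a matrix martingale $G_0,\ldots,G_m$. Given $G_i$, let $\cA_i$ be the set of vectors $v$ with $\|v\|\le C_0$, $|\omega(v)|\le C_0$ and
\begin{align} \label{eq-good}
    |v^*(G_i-G_0)v|\le1/L, \qquad \|G_iv\|^2\le\rho_i\left(\|G_0v\|^2+1/L\right).
\end{align}
Put $\omega_i(v)=(1+v^*G_iv)^{-1}$ if $v\in\cA_i$ and $\|G_i\|\le L$, and put $\omega_i(v)=0$ otherwise. In the first case, $\omega_i(v)=\omega(v)(1+O(1/L))$. Define
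\begin{gather*}
    \Gamma_i=\omega_i(x_{i+1})G_ix_{i+1}x_{i+1}^*G_i, \qquad B_i=\bE_i[\omega_i(x_{i+1})x_{i+1}x_{i+1}^*],\\
    G_{i+1}=G_i-\Gamma_i+G_iB_iG_i.
\end{gather*}
This is a martingale, and it stays constant once its norm exceeds $L$. Moreover,
\begin{align} \label{eq-basic}
    \|\Gamma_i\|\le C, \qquad \|B_i\|\le\dfrac CN, \qquad \|G_iB_iG_i\|\le\dfrac{CL^2}N, \qquad \bE_i[|\Gamma_i|]\preceq\dfrac CNG_i^2.
\end{align}

\medskip
\noindent{\bf Step 2.} We show that whp $\|G_i\|\le L$ for all $i$. Write $F=G_i+\bE_i[\Gamma_i]$ and $\Gamma_i=\beta ee^*$ with $\|e\|=1$. Expand $\Tr(F-\Gamma_i)^{2p}$ into words. A word with $j\ge2$ letters $\Gamma_i$ has trace $\pm\beta^j\prod_{r=1}^je^*F^{a_r}e$, where $\sum_ra_r=2p-j$. By Jensen's inequality, its modulus is at most $|\beta|^je^*|F|^{2p-j}e$. There are $\binom{2p}j\le4p^2\binom{2p-2}{j-2}$ such words. Hence
\begin{align*}
    \bE_i[\Tr G_{i+1}^{2p}]\le\Tr F^{2p}-2p\Tr\left(F^{2p-1}\bE_i[\Gamma_i]\right)+Cp^2\Tr\left((|F|+C)^{2p-2}\bE_i[|\Gamma_i|]\right).
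\end{align*}
By the convexity of $F\mapsto\Tr F^{2p}$, the first two terms sum to at most $\Tr G_i^{2p}$. Since $\|F-G_i\|\le1$, we have $G_i^2\preceq2F^2+2I$. By \eqref{eq-basic} and Weyl's inequality, the last term is at most $Cp^2N^{-1}\Tr(|G_i|+C)^{2p}$. Using $(t+C)^{2p}\le9t^{2p}+(2Cp)^{2p}$ for $t\ge0$, we find
\begin{align*}
    \bE_i[\Tr G_{i+1}^{2p}]\le\left(1+Cp^2/N\right)\Tr G_i^{2p}+Cp^2(Cp)^{2p}.
\end{align*}
As $\log N\le p^2$, iteration gives $\bE[\Tr G_m^{2p}]\le\exp(C_1p^2)$, where $C_1\ge1$ does not depend on $A$. We fix $A=C_1$. Then $\bP(\|G_m\|>L)\le\exp(-C_1p^2)\to0$. The claim follows because the process stays constant once its norm exceeds $L$.

\medskip
\noindent{\bf Step 3.} We show that
\begin{align} \label{eq-all-good}
    \max_{i<m}\bP(x_{i+1}\notin\cA_i)=o(1/N).
\end{align}
Let $v$ be an independent copy of $x$, included in the filtration at time zero. Then $\bP(x_{i+1}\notin\cA_i)=\bP(v\notin\cA_i)$. For $r\in\{1,2\}$, put $D_i=v^*(G_{i+1}^r-G_i^r)v$. This vanishes if $\|G_i\|>L$, and otherwise
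\begin{align*}
    |D_i|\le C\left(|v^*G_ix_{i+1}|^2+|v^*G_i^2x_{i+1}|^2+L^3/N\right).
\end{align*}
By (a) and Lemma \ref{Lem-bilinear},
\begin{align*}
    \bE_i[|D_i|]\le CL^4/N, \qquad \bE[|D_i|^3]\le CL^{12}\left(\bE[|x_1^*x_2|^6]+N^{-3}\right).
\end{align*}
We claim that, uniformly in $j\le m$ and in deterministic $a_i\in[0,1]$,
\begin{align} \label{eq-martingale}
    \bP\Big(\Big|\sum_{i<j}a_i(D_i-\bE_i[D_i])\Big|>1/L\Big)=o(1/N).
\end{align}
Split $D_i$ according to whether $|D_i|\le L^{-7}$, and center the two parts separately. The small parts have increments at most $2L^{-7}$ and total conditional variance at most $CL^{-3}$. By Lemma \ref{Lem-Freedman}, their sum exceeds $1/(2L)$ in modulus with probability at most $2e^{-L/C}=o(1/N)$. For the large parts, Markov's inequality gives the bound $4L^{15}\sum_i\bE[|D_i|^3]$, which is $o(1/N)$ by (c). This proves \eqref{eq-martingale}.

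For $r=1$ we have $\bE_i[D_i]=0$, so \eqref{eq-martingale} controls the first condition in \eqref{eq-good}. For $r=2$, note that $\omega_i(x)^2\|G_ix\|^2\le\rho_i(\omega(x)^2\|G_0x\|^2+C/L)$. By (b),
\begin{align*}
    \bE_i[G_{i+1}^2]\preceq G_i^2+\bE_i[\Gamma_i^2]\preceq\left(1+\dfrac{\sigma\rho_i}m\right)G_i^2\preceq\dfrac{\rho_{i+1}}{\rho_i}G_i^2.
\end{align*}
It follows that $\|G_jv\|^2/\rho_j-\|G_0v\|^2\le\sum_{i<j}(D_i-\bE_i[D_i])/\rho_{i+1}$. So \eqref{eq-martingale} controls the second condition too, and \eqref{eq-all-good} follows.

\medskip
\noindent{\bf Step 4.} We invert the martingale. By Steps 2 and 3, whp $\|G_i\|\le L$ and $x_{i+1}\in\cA_i$ for all $i$. We work on this event. Suppose that $G_i$ is invertible, and abbreviate $y=x_{i+1}$. By the Sherman-Morrison formula,
\begin{align*}
    G':=G_i-\Gamma_i=(G_i^{-1}+yy^*)^{-1}.
\end{align*}
Adding $yy^*$ raises $n_+$ by zero or one, and multiplies the determinant by $1+y^*G_iy$. This factor has the sign of $\omega(y)$. Thus $n_+(G')=n_+(G_i)+\one_{\omega(y)<0}$.

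Let $B'=(I+yy^*G_i)B_i(I+G_iyy^*)$. As $\|G_iy\|\le C$, we can write $B'=B_i+yz_i^*+z_iy^*$ with $\|z_i\|\le C/N$. For $0\le t\le1$, the matrix
\begin{align*}
    G'+tG_iB_iG_i=G'(I+tB'G')
\end{align*}
is invertible, since $\|B'G'\|\le CL/N$. So $G_{i+1}$ is invertible, $n_+(G_{i+1})=n_+(G')$, and
\begin{align*}
    G_{i+1}^{-1}=(G')^{-1}-(I+B'G')^{-1}B'=G_i^{-1}+yy^*-B'+O(L/N^2)
\end{align*}
in operator norm. Let $X$ and $X'$ have columns $x_{i+1}$ and $z_i$, respectively. Summing over $i$, we obtain $n_+(G_m^{-1})=n_+(G_0)+\#\{\alpha:\omega(x_\alpha)<0\}$ and
\begin{align*}
    G_m^{-1}=G_0^{-1}+XX^*-\sum_{i<m}B_i-X(X')^*-X'X^*+O(L/N).
\end{align*}
Here $\|X'\|\le CN^{-1/2}$ and $\bE[\|X\|^4]\le\bE[\Tr(X^*X)^2]\le CN$. So $\|X(X')^*\|\to0$ in probability. Finally,
\begin{align*}
    \Big\|\sum_{i<m}B_i-m\bE[\omega(x)xx^*]\Big\|\le\dfrac CL+C\sum_{i<m}\bE_i[\one_{x_{i+1}\notin\cA_i}],
\end{align*}
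which tends to zero in probability by \eqref{eq-all-good}. Thus $G_m^{-1}$ has the form required in the statement.
\end{proof}

We prove Theorem \ref{Thm-bulk} first, because it is used for Theorem \ref{Thm-edge}.

\begin{proof}[Proof of Theorem \ref{Thm-bulk}]
Under the weights $b_j$, the variable $\log t_j$ is a sum of $k$ i.i.d. terms of size $O(\delta_n)$. Its mean is $-(1+o(1))k\delta_n^2/(2n)$ and its variance is $(1+o(1))k\delta_n^2/n$. By Lindeberg's theorem and Chebyshev's inequality, $t_j$ converges in law to $\mathsf t$ if $d<\infty$, and to $0$ if $d=\infty$.

The equation for $g$ in \eqref{eq-LSD} reads $1=\bE[\mathsf t/(sg+g\Omega(g)\mathsf t)]$. The function $g\Omega(g)$ is continuous and increases strictly from $0$. So the right side decreases strictly from $\infty$ to $0$, and there is exactly one positive solution.

Suppose first that the weights are bounded. Let $\bar g=\bE[\psi^*f(J)\psi]=\sum_jb_jt_jf(j)$. By Lemma \ref{Lem-symmetry},
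\begin{align*}
    \sum_jb_jt_j|g_j-\bar g|\le\bE[|\psi^*f(J)\psi-\bar g|]\to0.
\end{align*}
Replacing $g_j$ by $\bar g$ changes the fraction in \eqref{eq-f} by at most $C\min(1,t_j)|g_j-\bar g|$. Since $\sum_jb_j=\sum_jb_jt_j=1$, we get
\begin{align*}
    \dfrac1N\bE[\Tr R]=\sum_j\dfrac{b_j}{s+t_j\Omega(\bar g)}+o(1), \qquad \bar g=\sum_j\dfrac{b_jt_j}{s+t_j\Omega(\bar g)}+o(1).
\end{align*}
If $d=\infty$, the first sum tends to $1/s$. If $d<\infty$, every limit point of $\bar g$ solves the equation for $g$ and is therefore positive. So the first sum tends to the value in \eqref{eq-LSD}.

Changing one sample changes $\Tr R$ by at most $2/s$. By the bounded difference inequality and the Borel-Cantelli lemma, $N^{-1}(\Tr R-\bE[\Tr R])\to0$ almost surely. The ESDs are tight because $\Tr M\le CN$. This proves the convergence for bounded weights.

For general weights, replace $\tau_\alpha$ by $\min(\tau_\alpha,K)$. By the rank inequality, this changes $F^M$ by at most $c\nu([K,\infty))+o(1)$ in the uniform norm. Hence the truncated limits converge uniformly as $K\to\infty$, and $F^M$ converges to their limit. The truncated functions $\Omega$ converge locally uniformly on $(0,\infty)$. By the strict monotonicity above, the solutions $g$ converge too, so \eqref{eq-LSD} passes to the limit.

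It remains to distinguish the limits. By \eqref{eq-LSD}, $1-s\int(x+s)^{-1}dF_{c,d}(x)=g\Omega(g)>0$ for $d<\infty$. So $F_{c,0}\ne F_{c,\infty}$, and $F_{c,d}$ determines $g$. If $F_{c,d}=F_{c,0}$, then $\bE[(s+\Omega(g)\mathsf t)^{-1}]=(s+\Omega(g))^{-1}$. Since $\bE[\mathsf t]=1$, strict convexity forces $d=0$. For $d=0$ and unit weights, \eqref{eq-LSD} is the Mar\v{c}enko-Pastur equation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm-edge}]
In Steps 1 and 2 we assume $d<\infty$. Then $k\delta_n/n$ is bounded, and it tends to zero in cases (i) and (iii). In particular $\|T^{-1}\|\le C$, and the ESD tends to the Mar\v{c}enko-Pastur law by Theorem \ref{Thm-bulk}. Denote the asserted limit by $\lambda_*$.

\medskip
\noindent{\bf Step 1.} We show that the extreme eigenvalue does not pass $\lambda_*$. Fix $\lambda>\lambda_*$ in case (i), and $\lambda\in(0,\lambda_*)$ in cases (ii) and (iii). Let $w=w(\lambda)$ and $g=(1-w)/w$. Let $\varepsilon$ be a constant of small modulus, negative in case (i) and positive otherwise. Define
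\begin{align*}
    F(t)=\dfrac1{(cw-\varepsilon)t-(\lambda-\varepsilon)}, \qquad Q=\psi^*F(T)\psi, \qquad Q'=\psi^*TF(T)^2\psi.
\end{align*}
Then $F(1)=g$ and $1/(1+g)=w$. We apply Proposition \ref{Prop-inertia} to
\begin{align*}
    G_0=TF(T), \qquad x=\sqrt\mu\,T^{-1/2}\psi,
\end{align*}
where $\mu=\mu(\psi)\in[0,1]$ is an invariant variable chosen below. Clearly $\|x\|\le C$ and $N\bE[xx^*]\preceq I$. Condition (c) follows from Lemmas \ref{Lem-bilinear} and \ref{Lem-moment}. We have $\omega(x)=1/(1+\mu Q)$. With $U=\mu/(1+\mu Q)$, \eqref{eq-invariant} gives
\begin{align*}
    N\bE[\omega(x)xx^*]=\sum_j\bE^{(j)}[U]\,\Pi_j, \qquad N\bE\left[\omega(x)^2\|G_0x\|^2xx^*\right]=\sum_j\bE^{(j)}[U^2Q']\,\Pi_j.
\end{align*}
In each case we shall check that $G_0$ and $\omega(x)$ are bounded and that, uniformly in $j$,
\begin{align} \label{eq-check}
    \bE^{(j)}[U]\to w, \qquad \bE^{(j)}[U^2Q']\le w^2g^2+o(1).
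\end{align}
Condition (b) then holds, since $cw^2g^2=c(1-w)^2<1$. The proposition computes $n_+(H)$ for a matrix
\begin{align*}
    H=\sum_\alpha x_\alpha x_\alpha^*-(\lambda-\varepsilon)T^{-1}-\varepsilon I+\Xi', \qquad \|\Xi'\|\to0\text{ in probability}.
\end{align*}
In each case the spectrum of $T$ will lie in a fixed closed interval of $(0,\infty)$ which avoids the pole of $F$. Then $G_0$ is bounded. By Lemma \ref{Lem-level}(a), uniformly on each of the sets $\{\mu>0\}$ below,
\begin{align} \label{eq-Q}
    Q=F(e^\ell)+o(1), \qquad Q'=e^\ell F(e^\ell)^2+o(1).
\end{align}
Let $\eta_n$ be a positive sequence which tends to zero sufficiently slowly.

\smallskip
\emph{Case (i).} Here $w>1$ and $\widehat w>\max(e^d,1+c^{-1/2})$. The spectrum of $T$ lies in $[1-o(1),e^d+o(1)]$. By \eqref{eq-phi}, $F$ is negative and bounded there when $|\varepsilon|$ is small. So $n_+(G_0)=0$. Take $\mu=\one_{\ell\le\eta_n}$. By Lemma \ref{Lem-level}(a) and (b), $\min_j\bP^{(j)}(\mu=1)\to1$, and whp $\mu(\psi_\alpha)=1$ for all $\alpha$. On $\{\mu=1\}$, \eqref{eq-Q} gives $Q\to g$ and $Q'\to g^2$. So \eqref{eq-check} holds, and $\omega(x)$ is bounded and positive. Whp we get $H\preceq0$. Since $\varepsilon<0$, this implies $T^{-1/2}MT^{-1/2}\preceq(\lambda-\varepsilon)T^{-1}$, that is, $\lambda_{\max}\le\lambda-\varepsilon$.

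\smallskip
\emph{Case (ii).} Here $0<w<1$ and $0<\widehat w<\min(e^{-d},1-c^{-1/2})$. The spectrum of $T$ lies in $[e^{-d}-o(1),\infty)$. For small $\varepsilon$, the functions $F(t)$ and $tF(t)^2$ are positive, bounded and decreasing there. So $n_+(G_0)=N$ and $0<\omega(x)\le1$. We discard the samples of low level and shorten those of high level, by taking
\begin{align*}
    \mu=\dfrac{\one_{-\eta_n\le\ell\le K}}{1+\max(g-Q,0)}.
\end{align*}
Since $0\le\beta_n\le C$, Lemma \ref{Lem-level}(a) gives $\min_j\bP^{(j)}(\mu>0)\to1$ for a large constant $K$. On $\{\mu>0\}$, \eqref{eq-Q} gives $Q\le g+o(1)$ and $Q'\le g^2+o(1)$. There we also have $U=1/(1+\max(g,Q))\to w$. So \eqref{eq-check} holds, and whp $n_+(H)=N$. Since $\mu\le1$ and $\varepsilon>0$, whp
\begin{align} \label{eq-compare}
    M-(\lambda-\varepsilon)I\succeq T^{1/2}HT^{1/2}.
\end{align}
Hence $\lambda_{\min}>\lambda-\varepsilon$ whp.

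\smallskip
\emph{Case (iii).} Here $1-c^{-1/2}<w<0$, and
\begin{align} \label{eq-w}
    cw(w-1)(e^d-1)<1.
\end{align}
Indeed, $cw(w-1)$ is decreasing for $w<0$. It equals $1-\sqrt c$ at $1-c^{-1/2}$, which gives \eqref{eq-w} when $\lambda_*=\lambda_-$. Otherwise $w>w_d$, and the value at $w_d$ is $1/(e^d-1)$.

For small $\varepsilon$, $F$ is negative and bounded on $[0,\infty)$. So $n_+(G_0)=0$. By \eqref{eq-phi} and \eqref{eq-w}, we also have $1+F\le-1/C$ on $[1,e^d]$ for small $\varepsilon$. Take $\mu=\one_{\ell\le d+\eta_n}$. By \eqref{eq-Q}, $1+Q\le-1/C$ on $\{\mu=1\}$, so $\omega(x)$ is bounded. By Lemma \ref{Lem-level}(a), $\ell\to0$ under $\bP^{(j)}$ uniformly in $j$, which gives \eqref{eq-check}. By Lemma \ref{Lem-level}(b), whp every sample has $\mu=1$, and hence $\omega(x_\alpha)<0$. Therefore $n_+(H)=m$ whp. By \eqref{eq-compare}, $M$ has $m$ eigenvalues above $\lambda-\varepsilon$, so $\lambda_{\min}>\lambda-\varepsilon$ whp.

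\smallskip
In all three cases, $\lambda-\varepsilon$ can be taken arbitrarily close to $\lambda_*$.

\medskip
\noindent{\bf Step 2.} We show that the spectrum approaches every point between the edge and $\lambda_*$. Together with Step 1, this proves the theorem for $d<\infty$. The edge itself is approached because the ESD converges. It therefore suffices to treat the interior points of the interval, when it is nontrivial.

In cases (i) and (ii), such a point is $\phi(t)$ with $1+c^{-1/2}<t<e^d$ or $e^{-d}<t<1-c^{-1/2}$, respectively. Then $t_0<t<t_k$ for large $n$. Since $t_{j+1}/t_j\to1$, there are unit eigenvectors $v_n$ of $T$ whose eigenvalues tend to $t$. By Proposition \ref{Prop-resolvent}, $v_n^*Rv_n\to\Phi(-s)$ in probability for $s>\sqrt c$, where
\begin{align*}
    \Phi(z)=\dfrac1{ctw(z)-z}.
\end{align*}
As $\widehat t\in\mathbb D$, \eqref{eq-phi} shows that $\Phi$ has a pole at $\phi(\widehat t\,)=\phi(t)$. Lemma \ref{Lem-pole} applies.

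In case (iii), the point is $\phi(w_{d'})$ with $\frac{2-\sqrt c}{1-\sqrt c}<e^{d'}<e^d$. Then $w_{d'}\in\mathbb D$. Since $d>0$ and $\delta_n\to0$, we have $k\log n/n\to\infty$. Take $\cE_n$ from Lemma \ref{Lem-level}(c) with $a=d'/(\gamma d)$, so that $\ell\to d'$ on $\cE_n$. Conditioning one uniformly chosen sample to lie in $\cE_n$ changes the joint law by the density
\begin{align*}
    \dfrac{\#\{\alpha:\psi_\alpha\in\cE_n\}}{m\bP(\psi\in\cE_n)},
\end{align*}
which tends to $1$ in $L^2$. The spectrum does not depend on the order of the samples. We may therefore assume that $\psi_1$ is conditioned on $\cE_n$, while the other samples keep their law.

By Proposition \ref{Prop-resolvent} and Lemma \ref{Lem-level}(a), $q_1=\psi_1^*R_1\psi_1\to(s+ctw(-s))^{-1}$ in probability, where $t=e^{d'}$. Let $\mathcal G=(\psi_\alpha^*\psi_\beta)_{\alpha,\beta\le m}$ be the Gram matrix. Its eigenvalues are the $m$ largest eigenvalues of $M$. The Schur complement formula gives
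\begin{align} \label{eq-Schur}
    \left((\mathcal G+s)^{-1}\right)_{11}=\dfrac1{s(1+q_1)}.
\end{align}
For $s>\sqrt c$ this tends in probability to $\Phi(-s)$, where now
\begin{align*}
    \Phi(z)=-\dfrac1z\cdot\dfrac{ctw(z)-z}{1+ctw(z)-z}.
\end{align*}
By \eqref{eq-phi}, $\Phi$ has a pole at $\phi(w_{d'})$. Lemma \ref{Lem-pole} applies again.

\medskip
\noindent{\bf Step 3.} We treat $d=\infty$. By \eqref{eq-f}, $f(j)\le C/(1+t_j)+o(1)$ uniformly in $j$. In case (i), $t_k\to\infty$, so $\bE[(\lambda_{\max}+s)^{-1}]\le f(k)\to0$. In case (ii), $\bE[\lambda_{\min}]\le mt_0/N\to0$.

In case (iii), we condition $\psi_1$ on $\cE_n$ as in Step 2, with $a=1/(2\gamma)$. The mean in \eqref{eq-mean-var} is then $(a+o(1))k\delta_n\log n/n\to\infty$, and the variance is of smaller order than the mean. So $\psi_1^*f(J)\psi_1\to0$, and $q_1\to0$ in probability by \eqref{eq-isotropic}. The left side of \eqref{eq-Schur} is at most $(\lambda_{\min}+s)^{-1}$. Hence $\lambda_{\min}\le sq_1\to0$ in probability.
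\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro}]
If $\kappa\ne0$, then $\delta_n\sim2|\kappa|^2/n$ by Lemma \ref{Lem-delta}. The proofs of both theorems apply along any subsequence on which the relevant parameter converges in $[0,\infty]$. In Theorem \ref{Thm-edge}, the limit equals the edge exactly when $d$ is at most its critical value. In Theorem \ref{Thm-bulk}, the limit equals $F_{c,0}$ exactly when $d=0$. This gives the four equivalences. If $\bE[\,\xi\mid|\xi|\,]=0$, then $\delta_n=0$, and both theorems apply with $d=0$.
\end{proof}

\end{document}
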